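# Lower bounds for learning pure sparse stabilizer states using product or Clifford measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product measurements can find the stabilizers of weight at most $w$ of an $n$-qubit stabilizer state from a number of copies that is logarithmic in $n$ but exponential in $w$. We prove that the exponential dependence is necessary even for noiseless copies of a pure state whose entire stabilizer group has generators of weight at most $w$. An adaptive protocol that measures one copy at a time, with measurements that are separable across the qubits, needs $\Omega(\min\{2^{cw},n/\log n\})$ copies, where $c>0$ is a small absolute constant. If each copy is instead measured in an adaptively chosen stabilizer basis, then $\Omega(\min\{2^{cw},\sqrt{n/\log n}\})$ copies are necessary and $O(\sqrt{nw\log n})$ are sufficient. When $w$ is a large multiple of $\log n$, both classes are therefore exponentially weaker than two-copy Bell sampling, which uses $O(\log^2n)$ copies. Other entangling single-copy measurements are not covered.

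## I. Introduction

A stabilizer code is specified by a commuting group of Pauli operators [2]. In a quantum low-density parity-check (qLDPC) code, this group has generators of small weight $w$, and each qubit meets few of them. Such codes can have constant rate and linear distance [3]. They also have short descriptions, so one may hope to learn them from very few codewords.

A general $n$-qubit stabilizer state can be learned from $\Theta(n)$ copies by Bell sampling [4]. Bittel, Eisert, Gong, Mele and Schatzki recently achieved the same rate with adaptive Clifford measurements on single copies [5]. Sparsity reduces the cost considerably. Ouyang and Tomamichel learn $d$-regular graph states from $O(d^2\log n)$ product measurements [6]. De Francesco extended this to maximum degree $d$, and showed that it is optimal for nonadaptive Pauli measurements when $d^3\ln n\le n$ [7].

Leitch, Tirukkovalluri and Ouyang [1] proposed learning general qLDPC codes from random single-qubit Pauli measurements. A random measurement pattern matches a given generator of weight $w$ with probability $3^{-w}$, so the cost of their method is exponential in $w$. Every stabilizer state is a graph state up to single-qubit Clifford gates. It is thus natural to ask whether an adaptive method can recover the polynomial dependence of [6], at least for codes with no logical qubits.

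In this paper we show that it cannot. We construct graph states of degree $O(\log n)$ which, once each qubit is rotated by an unknown Clifford gate, require $\Omega(n/\log n)$ copies. The bound allows arbitrary single-qubit bases and arbitrary classical communication between the qubits. Without the rotations, $O(\log^3n)$ copies would be enough. The same states require $\Omega(\sqrt{n/\log n})$ copies in the Clifford measurement model of [5], which is tight up to logarithmic factors. Hence the gap between that model and Bell sampling, which disappears for general stabilizer states, is exponential for sparse ones.

Section II states the bounds, describes the construction and compares the results with earlier work. Section III contains the proofs.

## II. Main Results

Logarithms are to base two. Pauli operators are taken up to phase when we speak of groups, and are represented by tensor products of $I,X,Y,Z$ when we take expectations.

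**Definition 1.** A pure $n$-qubit stabilizer state is *$w$-sparse* if it has generators of weight at most $w$, with at most $w$ of them acting on any qubit. A protocol *learns* these states if, for each of them, it outputs the stabilizer group with probability at least $2/3$.

**Definition 2.** A protocol measures $N$ copies one at a time and keeps only classical information between them. Each measurement may depend on all earlier outcomes, and computation is unrestricted.

- A *separable measurement* is a POVM whose elements are nonnegative combinations of projectors onto $n$-qubit product states. This includes all product measurements, with or without feed-forward between qubits.
- A *Clifford measurement* applies a Clifford unitary and then measures every qubit in the computational basis. Equivalently, it measures a commuting group $L$ of $2^n$ Pauli operators. There is no feed-forward within the copy.

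### A. Bounds on the Number of Stabilizer States

**Theorem 1.** *There is a constant $c>0$ such that, for all $n\ge2$ and $w\ge1$, learning $w$-sparse states with separable measurements requires*

$$N\ge c\,\min\{2^{cw},\ n/\log n\}.$$

Random Pauli measurements estimate all Pauli operators of weight at most $w$ to constant accuracy from $O(3^ww\log n)$ copies [8]. So separable measurements can learn from polylogarithmically many copies if and only if $w=O(\log\log n)$. In particular, the count $\Theta(w\ln n)$ in [1], which is the number of repetitions of each measurement pattern, cannot bound the total number of copies uniformly in $w$.

**Theorem 2.** *There is a constant $c>0$ such that, for all $n\ge2$ and $w\ge1$, learning $w$-sparse states with Clifford measurements requires*

$$N\ge c\,\min\{2^{cw},\ \sqrt{n/\log n}\}.$$

The square root cannot be improved, as one sees by stopping the algorithm of [5] early.

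**Proposition 3.** *For $n\ge2$, Clifford measurements learn $w$-sparse states from $O(\sqrt{nw\log n})$ copies, with no bound claimed on the running time.*

For comparison, differences of Bell samples are uniformly random stabilizers [4]. With high probability, a Pauli operator of weight at most $w$ is a stabilizer exactly when it commutes with $O(w\log n)$ such samples (compare [9]). For $w=\lceil C\log n\rceil$, with $C$ a large constant, we obtain the following.

| Measurement | Number of copies |
|---|---|
| Separable, one copy at a time | $\Omega(n/\log n)$ |
| Clifford, one copy at a time | $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\,\log n)$ |
| Bell sampling on two copies | $O(\log^2n)$ |

The lower bounds also hold under the depolarizing noise of [1], since a learner can add that noise itself. Attaching a known code to the hard state gives a further consequence.

**Corollary 4.** *For all sufficiently large $w$ and infinitely many $n$, the bounds of Theorems 1 and 2 hold, with a smaller $c$, for learning codes with $w$-sparse generators, constant rate and linear distance from copies of a pure stabilizer codeword.*

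### B. Construction Summary

> **Example: A pure state cannot hide all its stabilizers.** Requiring a stabilizer to act as $I$ or $Z$ on the first $n-1$ qubits imposes $n-1$ linear conditions on a space of dimension $n$. So one of the three bases $Z\cdots ZX$, $Z\cdots ZY$, $Z\cdots ZZ$ always measures a nontrivial stabilizer, and $O(n)$ copies reveal it. A lower bound therefore cannot argue that the learner never measures a stabilizer. It must show that the learner cannot use such measurements to find better ones.

Fix $\varepsilon=10^{-3}$ and $D=10^7$. By Friedman's theorem [10], for every sufficiently large $m$ there is a $D$-regular graph $H$ on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{D-1}+1\le\varepsilon D$. This graph is connected.

For a vertex set $A$, let $\bar A$ consist of $A$ and its neighbours, and let $\partial A=\bar A\setminus A$. Tanner's inequality [11] gives $|\bar A|\ge|A|/(\varepsilon^2+|A|/m)$. Hence

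$$|\partial A|\ge900|A|\ \text{ if }|A|\le\varepsilon m,\qquad |\bar A|\ge(1-\varepsilon)m\ \text{ if }|A|\ge\varepsilon m.\tag{1}$$

Place a *block* of $b$ qubits at each vertex, so that $n=mb$. We take $m$ to be a sufficiently large multiple of $1000$, and $b$ a multiple of $10$ with $b\ge C_0\log n$. Here $C_0$ is a sufficiently large absolute constant.

Choose $\theta=(U,\Gamma,s)$ uniformly at random, where:

- $U=\bigotimes_vU_v$ is a product of single-qubit Clifford gates;
- $\Gamma$ is a symmetric binary $n\times n$ matrix, with arbitrary diagonal, such that $\Gamma_{uv}=0$ unless $u$ and $v$ lie in equal or adjacent blocks;
- $s\in\mathbb F_2^n$.

The hard state is

$$|\theta\rangle=2^{-n/2}\,U\sum_{y\in\{0,1\}^n}i^{\sum_v(\Gamma_{vv}+2s_v)y_v}(-1)^{\sum_{u<v}\Gamma_{uv}y_uy_v}|y\rangle .\tag{2}$$

Its stabilizer group is $S_\theta=\{P_x:x\in\mathbb F_2^n\}$, where $P_x=UX^xZ^{\Gamma x}U^\dagger$. Taking $x$ to be the unit vectors shows that the state is $(D+1)b$-sparse.

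Let $A(x)$ be the set of blocks on which $x$ is nonzero. We call $P_x$ *light* if $1\le|A(x)|\le\varepsilon m$, *heavy* if $|A(x)|>\varepsilon m$, and *wide* if $|A(x)|>m/2$. For a fixed Pauli operator $P$, the event "$P$ heavy" means that $P$ is a heavy element of $S_\theta$, and similarly for the other terms. At most $2^m2^{\varepsilon n}\le2^{2\varepsilon n}$ elements of $S_\theta$ are not heavy.

**Lemma 5.** *Let $P,Q$ be Pauli operators, and let $L$ be a commuting group of Pauli operators.*

*(a) $\Pr[P\text{ heavy}]\le2^{-(1-\varepsilon)n}$.*

*(b) $\Pr[P\text{ light and }Q\text{ wide}]\le2^{-(1-2\varepsilon)n}\Pr[P\text{ light}]$.*

*(c) $\Pr[P,\,Q\text{ and }PQ\text{ heavy}]\le2^{-2(1-6\varepsilon)n}$.*

*(d) In expectation, $S_\theta\cap L$ has at most $n^{-2}$ light elements, at most $2^{-n/8}$ heavy elements that are not wide, and at most $2$ heavy elements in total.*

For separable measurements we need one more notion. The *axis* of a single-qubit pure state is the operator among $X,Y,Z$ whose expectation has the largest modulus, with ties broken in a fixed order. The other two expectations have modulus at most $2^{-1/2}$. Orthogonal states have the same axis.

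Fix a set $J$ containing $b/10$ qubits from each block. For a product state $\psi$, let $\beta(\psi)\in\{X,Y,Z\}^J$ list its axes on $J$. We call $\theta$ *$\beta$-regular* if:

- (R1) every light $P_x$ acts as neither $I$ nor $\beta_v$ on at least $15b|A(x)|$ qubits $v\in J$;
- (R2) every block has at least $b/30$ qubits $v\in J$ with $U_vZU_v^\dagger\ne\pm\beta_v$.

Write $\chi_\beta(\theta)$ for the indicator of this event, and put $\ell_\psi(\theta)=2^n|\langle\psi|\theta\rangle|^2$.

**Lemma 6.** *Let $\psi$ be a product state and $\beta=\beta(\psi)$.*

*(a) $\Pr[\chi_\beta=0]\le n^{-2}$.*

*(b) If $\chi_\beta(\theta)=1$, then $\sum_{P\text{ light}}|\langle\psi|P|\psi\rangle|\le n^{-2}$.*

*(c) $\mathbb E_\theta[\chi_\beta\,\ell_\psi^{\,p}]\le2^{2p^2+1}$ for all integers $1\le p\le50\log n$.*

### C. Comparison with Earlier Bounds

Estimating all weight-$w$ Pauli operators from single copies takes $\Omega(3^w)$ copies [12] (see also [13]), but the hard states are highly mixed. Cho and Kim prove a bound $\Omega(2^k)$ for learning stabilizer groups with $n-k$ generators [14], which gives nothing at $k=0$.

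For pure states, Arunachalam and Schatzki [15], improving on Hinsche and Helsen [16], show that random quadratic phase states look maximally mixed to $o(n)$ arbitrary single-copy measurements. Those states have generators of linear weight, so this yields only $\Omega(w)$ in our setting. To our knowledge, all earlier lower bounds for pure $w$-sparse states, including those of [6, 7], are polynomial in $w$ and $\log n$.

We use the likelihood-ratio framework of [17]. Union bounds over measurement settings were used against adaptive learners in [18], and the role of self-orthogonal codes in stabilizer moments is known from [19]. The new step is to count how often a measurement can sharply increase the posterior weight of a fixed test. Such increases do occur, but we show that they rarely recur for the same test.

## III. Technical Details: Proofs

### A. Proof of Lemma 5

We first record a fact about $\Gamma$. Fix $x$ and a set $B$ of blocks, and condition on all entries $\Gamma_{uv}$ with $u$ or $v$ in $B$. Then the bits $(\Gamma x)_v$, for $v$ in the blocks of $\overline{A(x)\setminus B}\setminus B$, are independent and uniform. Indeed, if $x_v=1$, assign to $v$ the entry $\Gamma_{vv}$. Otherwise assign to it a free entry $\Gamma_{uv}$ with $x_u=1$ and $u$ outside $B$. Flipping the assigned entry changes only bit $v$ of $\Gamma x$.

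For (a)–(c), condition on $U$ and write $U^\dagger PU=X^xZ^z$ and $U^\dagger QU=X^{x'}Z^{z'}$. Then $P\in S_\theta$ exactly when $\Gamma x=z$, and likewise for $Q$.

(a) Apply the fact with $B=\emptyset$ and use (1).

(b) The event $\Gamma x=z$ depends only on entries that touch $B=A(x)$. Since $|A(x')\setminus B|\ge\varepsilon m$, the fact leaves at least $(1-2\varepsilon)n$ bits of $\Gamma x'$ uniform.

(c) Choose $\varepsilon m$ blocks from each of $A(x)$, $A(x')$ and $A(x+x')$, and let $B$ be their union. By (1), at least $(1-6\varepsilon)m$ blocks lie outside $B$ and are adjacent to all three chosen sets. Let $v$ be a qubit in such a block. As $u$ ranges over the adjacent blocks in $B$, the vectors $(x_u,x'_u)$ span $\mathbb F_2^2$, because no nonzero linear functional vanishes on all of them. The entries $\Gamma_{uv}$ therefore make $((\Gamma x)_v,(\Gamma x')_v)$ uniform. These entries affect no other qubit outside $B$, so the pairs are independent.

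(d) Fix a nonempty set $A$ of blocks. Suppose that $P=P_x$ with $A(x)=A$. Then $P$ is supported on $\bar A$, and $U^\dagger PU$ acts as $Z$ on the part $T$ of its support that lies in $\partial A$. The latter event has probability $3^{-|T|}$. Given $U$, the equation $\Gamma x=z$ has probability at most $2^{-b|\bar A|}$.

A commuting group has at most $2^{b|A|+|T|}$ elements supported on the qubits of $A$ and $T$. So the expected number of $P_x\in L$ with $A(x)=A$ is at most

$$2^{-b|\partial A|}\sum_T(2/3)^{|T|}=(5/6)^{b|\partial A|}.$$

By (1), light elements contribute at most $\sum_{a\ge1}m^a(5/6)^{900ab}\le n^{-2}$. Heavy elements that are not wide contribute at most $2^m(5/6)^{(1/2-\varepsilon)n}\le2^{-n/8}$.

For the total, the set of all blocks contributes at most $1$. Any other $A$ has $|\partial A|=a\ge1$. It is a union of components of $H-\partial A$, of which there are at most $Da$. These sets contribute at most $\sum_{a\ge1}(m2^D(5/6)^b)^a\le1$. ∎

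### B. Proof of Lemma 6

(a) There are at most $(m2^b)^a$ vectors $x$ with $|A(x)|=a$. If $a\le\varepsilon m$, then $\partial A(x)$ contains at least $90ab$ qubits of $J$. On each of them, independently, $P_x$ is neither $I$ nor $\beta_v$ with probability $1/3$. By Hoeffding's inequality, (R1) fails with probability at most $\sum_{a\ge1}(m2^be^{-5b})^a$, and (R2) fails with probability at most $me^{-b/45}$. The total is at most $n^{-2}$.

(b) By (R1), the sum is at most $\sum_{a\ge1}(m2^b2^{-15b/2})^a\le n^{-2}$.

(c) It suffices to fix $U$ satisfying (R2) and to bound the average of $\ell_\psi^{\,p}$ over all $\Gamma$ and $s$. Put $f_v(y)=\langle\psi_v|U_v|y\rangle$, so that $|f_v(0)|^2+|f_v(1)|^2=1$. At each qubit counted in (R2),

$$\max_y|f_v(y)|^2\le(1+2^{-1/2})/2<0.86 .$$

Expand $\ell_\psi^{\,p}$ using (2). This gives a sum over $2p$ bit strings. Let $\xi_v\in\mathbb F_2^{2p}$ list their bits at qubit $v$. Averaging over $s_v$ forces $\xi_v\cdot\xi_v=0$. Averaging over a free off-diagonal entry $\Gamma_{uv}$ forces $\xi_u\cdot\xi_v=0$. Thus the span $V_j$ of the vectors in block $j$ is self-orthogonal, and $V_i\perp V_j$ for adjacent blocks. Write $\dim V_j=p-\delta_j$, with $\delta_j\ge0$.

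Consider a self-orthogonal space $V$ of dimension $p-\delta$. After reordering coordinates, it has a generator matrix $(I\,|\,M)$ with $MM^{\mathsf T}=I$. Hence $V$ projects bijectively onto each of two disjoint sets of $p-\delta$ coordinates. Bound the factors at the other $2\delta$ coordinates by their maximum, and apply Cauchy–Schwarz to these two sets. This gives

$$\sum_{\xi\in V}\prod_{i=1}^{2p}|f_v(\xi_i)|\le\max_y|f_v(y)|^{2\delta}.$$

So the terms with prescribed spans $(V_j)$ contribute at most $\prod_j\kappa^{\delta_j}$, where $\kappa=0.86^{b/30}$.

Now fix the numbers $\delta_j$ and count the spans along a rooted spanning tree of $H$. There are at most $2^{2p^2}$ choices at the root. If $j$ is a child of $i$, then $V_i+V_j$ is self-orthogonal and so has dimension at most $p$. Therefore $V_i\cap V_j$ has codimension at most $\delta_j$ in $V_i$, and at most $\delta_i$ in $V_j$. Given $V_i$, this leaves at most $2^{p\delta_j}2^{2p\delta_i}$ choices for $V_j$. Each vertex has at most $D$ children, so

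$$\mathbb E_{\Gamma,s}\,\ell_\psi^{\,p}\le2^{2p^2}\Big(\sum_{\delta\ge0}\big(\kappa\,2^{(2D+1)p}\big)^\delta\Big)^m .$$

For large $C_0$ we have $\kappa\,2^{(2D+1)p}\le1/(2m)$, and then the last factor is at most $2$. ∎

### C. Reductions for Theorems 1 and 2 and Corollary 4

*Padding.* We will show that learning the states (2) requires $\Omega(n/\log n)$ separable measurements or $\Omega(\sqrt{n/\log n})$ Clifford measurements. Let us check that this is enough.

Given arbitrary $n$ and $w$, let $\nu=\min\{n,2^{c_1w}\}$ with $c_1=1/(2C_0(D+1))$. If $\nu$ is below an absolute constant, both theorems hold for small $c$, because at least one copy is needed. Otherwise take $b=10\lceil C_0\log\nu/10\rceil$, and let $m$ be the largest multiple of $1000$ with $mb\le\nu$. Then $mb\ge\nu/2$ and $(D+1)b\le w$. Put the remaining qubits in the state $|0\rangle$.

Appending a known stabilizer state enlarges neither measurement class. This is immediate for separable measurements. For a Clifford measurement $L$, the induced POVM elements are combinations of operators $Q'$ such that $Q'\otimes Q''\in L$ for some stabilizer $Q''$ of the appended state. These $Q'$ commute, so the induced POVM is a post-processing of a Clifford measurement. The bounds $\Omega(\nu/\log\nu)$ and $\Omega(\sqrt{\nu/\log\nu})$ follow, and they imply the theorems.

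For Corollary 4, append a fixed stabilizer codeword of a good qLDPC code [3] on an equal number of qubits. The combined code has the same number of logical qubits and the same distance as the good code, and its stabilizer group determines $S_\theta$.

*Likelihood ratios.* We bound the average success probability over $\theta$, so we may fix the protocol's random choices. We may also refine each POVM into elements $2^na_\psi|\psi\rangle\langle\psi|$. For a separable POVM, the states $\psi$ can be taken to be product states.

Outcome $\psi$ has probability $a_\psi$ on the maximally mixed state, and probability $a_\psi\ell_\psi(\theta)$ on $|\theta\rangle$. With $c_P=\langle\theta|P|\theta\rangle$, we have

$$\ell_\psi(\theta)=\sum_{P\in S_\theta}c_P\langle\psi|P|\psi\rangle .\tag{3}$$

From now on, the record $(\psi_1,\dots,\psi_N)$ is generated from maximally mixed inputs, and $\mathbb E_0$ denotes its expectation. We will construct weights $W_t(\theta)$, determined by the first $t$ outcomes, such that $W_0=1$ and

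$$0\le W_t\le\min\Big\{2^{\varepsilon n},\ \prod_{u\le t}\ell_{\psi_u}\Big\},\qquad \mathbb E_0\mathbb E_\theta W_N=1-o(1).\tag{4}$$

Given $U$, the group $S_\theta$ determines $\Gamma$. So any fixed guess equals $S_\theta$ with probability at most $2^{-n}$. Since $\mathbb E_0\prod_u\ell_{\psi_u}=1$, the success probability is at most

$$(1-\mathbb E_0\mathbb E_\theta W_N)+2^{\varepsilon n}2^{-n}=o(1).$$

It remains to establish (4) for each class of measurements.

### D. Proof of Theorem 1

Put $q=\lceil10\log n\rceil$, $r=2q+1$ and $K=2^{10q}$, and suppose that $N\le\varepsilon n/(10q)$. Define

$$W_t=W_{t-1}\,\chi_{\beta(\psi_t)}\,\ell_{\psi_t}\,\mathbf 1[\ell_{\psi_t}\le K].$$

The pointwise bounds in (4) hold. We must show that little weight is discarded.

*Step 1: Heavy terms rarely matter.* Let $h_\psi(\theta)$ be the part of the sum (3) that comes from heavy elements. We claim that, for every POVM and every real function $f(\theta)$,

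$$\sum_\psi a_\psi\big(\mathbb E_\theta[f\,h_\psi]\big)^2\le2^{-(1-\varepsilon)n}\,\mathbb E_\theta f^2.\tag{5}$$

Given $U$ and $\Gamma$, the sign $c_{P_x}$ is a fixed multiple of $(-1)^{s\cdot x}$. So the functions $e_P=c_P\mathbf 1[P\text{ heavy}]$ are pairwise orthogonal, and Lemma 5(a) bounds their squared norms. Let $O=\sum_P\mathbb E_\theta[fe_P]\,P$. The left side of (5) is

$$\sum_\psi a_\psi\langle\psi|O|\psi\rangle^2\le2^{-n}\operatorname{tr}O^2=\sum_P\big(\mathbb E_\theta[fe_P]\big)^2 .$$

Bessel's inequality now gives (5).

*Step 2: A finite family of tests.* Partition the single-qubit pure states into at most $n^3$ cells, such that any two states $\phi,\phi'$ in a cell have the same axis and satisfy $|\langle\phi^\perp|\phi'\rangle|\le1/n$. This divides the product states into at most $n^{3n}$ cells $\mathcal C$. Each has a single value of $\beta$. Define

$$g_{\mathcal C}=\chi_\beta\,\sup_{\psi\in\mathcal C}\ell_\psi^{\,r}.$$

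Fix $\phi\in\mathcal C$. For a set $T$ of qubits, let $\phi^T$ be obtained by replacing $\phi_v$ with $\phi_v^\perp$ for each $v\in T$. Then $\beta(\phi^T)=\beta$, and every $\psi\in\mathcal C$ satisfies

$$\ell_\psi^{1/2}\le\sum_Tn^{-|T|}\,\ell_{\phi^T}^{1/2}.$$

The coefficients sum to at most $e$. Minkowski's inequality and Lemma 6(c) give

$$\mathbb E_\theta\big[\chi_\beta\sup_{\psi\in\mathcal C}\ell_\psi^{\,p}\big]\le e^{2p}\,2^{2p^2+1}\qquad\text{for }p=r\text{ and }p=2r.$$

For large $n$, this implies $\mathbb E_\theta g_{\mathcal C}\le2^{9q^2}$ and $\mathbb E_\theta g_{\mathcal C}^2\le2^{\varepsilon n}$.

Our *tests* are the constant function $1$, the functions $1-\chi_\beta$, and the functions $g_{\mathcal C}$. All are nonnegative, with second moment at most $2^{\varepsilon n}$.

*Step 3: Each test has few exceptional steps.* Call step $t$ *exceptional* for a test $g$ if, for some $\beta$,

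$$\big|\mathbb E_\theta[W_{t-1}\,g\,\chi_\beta\,h_{\psi_t}]\big|>2^{-n/8}.$$

Apply (5), Markov's inequality and a union bound over $\beta$. Given any past, the probability of this event is at most

$$3^{n/10}\cdot2^{n/4}\cdot2^{-(1-\varepsilon)n}\cdot2^{3\varepsilon n}\le2^{-n/2}.$$

So the probability that $1$ or some $1-\chi_\beta$ has an exceptional step is at most $N(3^{n/10}+1)2^{-n/2}$. The probability that some $g_{\mathcal C}$ has $q$ exceptional steps is at most

$$n^{3n}(N2^{-n/2})^q\le n^{3n}2^{-qn/3}\le n^{-n/3}.$$

Both probabilities are $o(1)$. Fix a record for which neither event occurs.

*Step 4: Little weight is discarded.* By Lemma 6(b), $|\ell_\psi-1-h_\psi|\le n^{-2}$ whenever $\chi_{\beta(\psi)}=1$. Hence, at a step that is not exceptional for $g$,

$$\mathbb E_\theta[W_tg]\le(1+n^{-2})\,\mathbb E_\theta[W_{t-1}g]+2^{-n/8}.$$

At every step we also have $\mathbb E_\theta[W_tg]\le K\,\mathbb E_\theta[W_{t-1}g]$. With Lemma 6(a), it follows that for all $t$, $\beta$ and $\mathcal C$,

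$$\mathbb E_\theta[W_t(1-\chi_\beta)]\le3n^{-2},\qquad \mathbb E_\theta[W_tg_{\mathcal C}]\le4K^q2^{9q^2}.\tag{6}$$

Let $\mathcal C$ be the cell of $\psi_t$, and let $\beta=\beta(\psi_t)$. Step $t$ is not exceptional for the test $1$, so

$$\mathbb E_\theta[W_{t-1}\chi_\beta\ell_{\psi_t}]\ge(1-n^{-2})(\mathbb E_\theta W_{t-1}-3n^{-2})-2^{-n/8}.$$

By (6), the part of this expectation with $\ell_{\psi_t}>K$ is at most

$$K^{-(r-1)}\,\mathbb E_\theta[W_{t-1}g_{\mathcal C}]\le4K^{-q}2^{9q^2}=4\cdot2^{-q^2}.$$

Therefore $\mathbb E_\theta W_t\ge(1-n^{-2})\mathbb E_\theta W_{t-1}-4n^{-2}$, and so $\mathbb E_\theta W_N\ge1-5/n$. This holds for a set of records of probability $1-o(1)$, which proves (4). ∎

### E. Proof of Theorem 2

There are $2^{\Theta(n^2)}$ Clifford measurements, too many for the preceding union bound. We track the $4^n$ Pauli operators instead.

Suppose that $N\le\sqrt{\varepsilon n/\log n}$, and let $L_t$ be the group measured at step $t$. Given the past, $\psi_t$ is uniform in the eigenbasis of $L_t$. The variables $\langle\psi_t|Q|\psi_t\rangle$ with $Q\in L_t$ are orthonormal signs, and those with $Q\notin L_t$ vanish.

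Let $\chi_t(\theta)$ indicate that $|S_\theta\cap L_t|\le n^t$ and that every nonidentity element of $S_\theta\cap L_t$ is wide. Define

$$W_t=W_{t-1}\,\chi_t\,\ell_{\psi_t}.$$

By (3), $\chi_t\ell_{\psi_t}\le n^t$. Hence $W_t\le n^{t(t+1)/2}\le2^{\varepsilon n}$. Since $\chi_t$ does not depend on the outcome $\psi_t$,

$$1-\mathbb E_0\mathbb E_\theta W_N=\sum_{t=1}^N\mathbb E_0\mathbb E_\theta[W_{t-1}(1-\chi_t)].\tag{7}$$

If $\chi_t=0$, then $S_\theta\cap L_t$ contains a heavy element that is not wide, or a light element, or at least $n^t$ heavy elements. We bound the contribution of each case to the $t$th term of (7).

*Case 1: A heavy element that is not wide.* By Lemma 5(d), the contribution is at most $2^{\varepsilon n-n/8}$.

*Case 2: A light element.* Put $G_t(P)=\mathbb E_\theta[W_t\mathbf 1[P\text{ light}]]$. By (3),

$$G_t(P)\le G_{t-1}(P)+\sum_{Q\in L_t\setminus\{I\}}\mathbb E_\theta\big[W_{t-1}\chi_t\mathbf 1[P\text{ light}]\,c_Q\big]\,\langle\psi_t|Q|\psi_t\rangle .$$

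Only wide $Q$ contribute. By Lemma 5(b), each coefficient has modulus at most $2^{-n+3\varepsilon n}G_0(P)$. The sum therefore has root mean square at most $2^{-n/2+3\varepsilon n}G_0(P)$. Since $\sum_PG_0(P)\le2^{2\varepsilon n}$, for every $t$ we have

$$\mathbb E_0\sum_P\max\{G_t(P)-G_0(P),\,0\}\le N2^{-n/2+5\varepsilon n}.$$

Lemma 5(d) gives $\sum_{P\in L}G_0(P)\le n^{-2}$ for every $L$. So the contribution of this case is at most

$$\mathbb E_0\sum_{P\in L_t}G_{t-1}(P)\le2n^{-2}.$$

*Case 3: Many heavy elements.* Put $F_t(P)=\mathbb E_\theta[W_t\mathbf 1[P\text{ heavy}]]$. Suppose that $\chi_t=1$ and that $P$ is heavy. Call a nonidentity element $Q\in S_\theta\cap L_t$ *close to $P$* if $PQ$ is not heavy. There is at most one such $Q$. Otherwise the product of two of them would be a nonidentity $P_x\in L_t$ with $|A(x)|\le2\varepsilon m$, which is not wide.

Split (3) into the identity, the close element and the remaining elements. This gives

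$$F_t(P)\le F_{t-1}(P)+\Lambda_t(P)+\Delta_t(P),\tag{8}$$

where

$$\Lambda_t(P)=\mathbb E_\theta\big[W_{t-1}\chi_t\mathbf 1[P\text{ is heavy and has a close element}]\big],$$

$$\Delta_t(P)=\sum_{Q\in L_t}\mathbb E_\theta\big[W_{t-1}\chi_t\mathbf 1[P,Q,PQ\text{ heavy}]\,c_Q\big]\,\langle\psi_t|Q|\psi_t\rangle .$$

Each $Q$ is close to at most $2^{2\varepsilon n}$ operators $P$, and $n^tW_{t-1}\le2^{\varepsilon n}$. Consequently

$$\Lambda_t(P)\le F_{t-1}(P),\qquad\sum_P\Lambda_t(P)\le2^{3\varepsilon n}.\tag{9}$$

By Lemma 5(c), the coefficients of $\Delta_t(P)$ have modulus at most $2^{-2n+13\varepsilon n}$. Given any past, its second moment is thus at most $2^{-3n+26\varepsilon n}$.

Set $\eta=2^{-n}/n$. We say that $P$ *jumps* at step $t$ if $|\Delta_t(P)|>\eta$. Given any past, this has probability at most $n^22^{-n+26\varepsilon n}$. We say that $P$ is *marked* at step $t$ if it jumps or if $\Lambda_t(P)>\eta$. By (9), the expected number of operators marked at a given step is at most

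$$4^n\cdot n^22^{-n+26\varepsilon n}+n2^{n+3\varepsilon n}\le2n^22^{n+26\varepsilon n}.$$

Call $P$ *bad* if it is marked at some step and jumps at a later step. Multiply the last two bounds and sum over the at most $N^2\le n$ pairs of steps. The expected number of bad operators is at most $2n^52^{52\varepsilon n}$. By Lemma 5(a), we always have $F_t(P)\le2^{-n+2\varepsilon n}$. Hence, for every $t$,

$$\mathbb E_0\sum_{P\text{ bad}}F_t(P)\le1.\tag{10}$$

Now suppose that $P$ is not bad, and put $\Phi(P)=F_0(P)+2^{1-n}$. We claim that $F_t(P)\le n^t\Phi(P)$ for all $t$. There are three stages.

- Before the first mark, (8) gives $F_t(P)\le F_0(P)+2t\eta\le\Phi(P)$.
- At the first mark, $F_t(P)\le n^tF_{t-1}(P)\le n^t\Phi(P)$.
- Afterwards $P$ never jumps. So (8), (9) and induction give $F_t(P)\le2F_{t-1}(P)+\eta\le3n^{t-1}\Phi(P)$.

This proves the claim. Lemma 5(d) gives $\sum_{P\in L}\Phi(P)\le4$ for every $L$. By Markov's inequality and (10), the contribution of Case 3 is at most

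$$n^{-t}\,\mathbb E_0\sum_{P\in L_t}F_{t-1}(P)\le n^{-t}(4n^{t-1}+1)\le5/n .$$

The three cases show that (7) is $O(N/n)=o(1)$. This proves (4). ∎

### F. Proof of Proposition 3

Let $S$ be the unknown group. There are at most $2^\lambda$ Pauli operators of weight at most $w$, where $\lambda=w\log(4n)$. Put $j=\lceil20\sqrt{n\lambda}\rceil$. If $j>n$, use the $O(n)$-copy algorithm of [5]. Otherwise $n\ge400\lambda$, and so $j\ge400\lambda$.

We use the following fact from the proof of Theorem II.1 in [5]. A round of that algorithm measures two copies separately in the current basis $L$ and then updates $L$. The dimension of $T=S\cap L$ never decreases, and it increases with probability at least $1/4$ unless $T=S$.

Apply a uniformly random Clifford unitary first, and then run $O(j)$ rounds. With probability at least $0.99$, we obtain $\dim T\ge j$. Given its dimension, $T$ is a uniformly random subspace of $S$. This is because its law is invariant under the Clifford unitaries that fix the state, and these induce every linear automorphism of $S$.

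Next measure $j+1$ copies in the final basis. The differences from the first outcome are $j$ independent uniformly random linear functionals on $L$ that vanish on $T$. Call the group $S'$ of a $w$-sparse state *consistent* if all these functionals vanish on $S'\cap L$. Output a consistent $S'$ that maximizes $\dim(S'\cap L)$. Note that $S$ is consistent.

At most $2^{\lambda i}$ candidates $S'$ have $\dim(S\cap S')=n-i$. Indeed, such an $S'$ is generated by $i$ of its low-weight generators, together with the elements of $S$ that commute with them.

A uniform binary $j\times i$ matrix has rank at most $u\le\min\{i,j\}$ with probability at most $4\cdot2^{-(i-u)(j-u)}$. We may couple $T$ to contain $j$ independent uniform elements of $S$, and apply this bound to their images in $S/(S\cap S')$. Except with probability $\sum_{i\ge1}4\cdot2^{\lambda i-ij/4}<0.01$, every $S'\ne S$ then satisfies

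$$\dim T-\dim(T\cap S')\ge\tfrac12\min\{i,j\}\ge\frac{ij}{2n}.$$

If also $\dim(S'\cap L)\ge\dim T$, then the image of $S'\cap L$ in $L/T$ has dimension at least $ij/(2n)$. Such an $S'$ is consistent with probability at most $2^{-ij^2/(2n)}\le2^{-200\lambda i}$. A union bound shows that the output is $S$ with probability at least $0.97$. ∎

## IV. Conclusions

We have shown that learning stabilizer generators with product measurements has a cost exponential in their weight, up to a nearly linear number of copies. This remains true for adaptive protocols, arbitrary separable measurements and noiseless pure states. At large logarithmic weight, Clifford measurements reduce the cost to about $\sqrt n$ and no further, while Bell sampling reduces it to $O(\log^2n)$.

Our constant $c$ is very small, so the bounds are asymptotic and say nothing about weights such as $w=6$. We have not determined whether the optimal base for pure states is $3$. We also leave open whether Theorem 2 extends to arbitrary single-copy measurements, since its proof uses the fact that each measurement detects only a commuting group of Pauli operators.
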